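# Airy Edge Beams in Large-Array Bayesian ISAC Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for Bayesian integrated sensing and communication (ISAC) find a good transmit subspace numerically, one instance at a time. This paper asks what that subspace becomes when the array grows and the target posterior stays fixed. The angle Bayesian Cramér–Rao bound (BCRB) of $M$ targets is minimized under communication constraints, for colocated $N$-element uniform linear arrays and a smooth joint posterior. For arbitrary channels, the leading-order optimum is determined up to a factor $1/(1-\eta)$, where $\eta$ is the power fraction required by communication alone. A two-term expansion is obtained when a limiting design problem is nondegenerate, $\eta=o(N^{-2/3})$, and the channels satisfy an incoherence condition. Every optimal covariance then concentrates on at most $2M$ explicit beams. These are Airy tapers with length of order $N^{1/3}$, placed at the two ends of the array. Two further laws are proved for Rician users and $\eta\to0$. Steering vectors and their first derivatives, at any fixed finite set of directions, lose an asymptotic factor of at least $10/7$, and this constant is sharp. In the nondegenerate case, a fixed Fisher ordering becomes asymptotically optimal at an explicit threshold $\kappa^\star N$ in its dimension.

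## I. Introduction

Transmit covariances for ISAC are often designed by minimizing a Cramér–Rao bound (CRB). When the target angles are known, the steering vectors and their first derivatives span an optimal sensing subspace [2]. When they are described by a distribution, the BCRB is used instead [3], [4]. A few beams still suffice [5], [6], but the known rank bounds do not identify them.

Zhao et al. [1] compute a suitable subspace by certified expansion. Their experiments show two effects for which no large-array law is given. First, the excess BCRB of the nominal steering-plus-derivative subspace rises from 7.9% at 64 antennas to 29.1% at 512. Second, a fixed ordering of Fisher-sensitivity eigenvectors works well for two separated, symmetric targets but needs many dimensions for heterogeneous ones.

These observations raise a question: *what does the optimal subspace become as the array grows?* It is answered here by separating two decisions. The directions to illuminate solve a classical optimal-design problem that does not involve $N$. The antennas to use are determined by an Airy eigenvalue problem at each end of the array. Table I compares this description with earlier results.

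**Table I. Descriptions of the optimal transmit subspace.**

| Work | Angles | Description | Optimal value |
|---|---|---|---|
| [2], [7] | known | steering and derivative beams | explicit for one target |
| [4]–[6] | random | bounds on the number of beams | numerical |
| [1] | random | adaptively generated span | numerical, with a certificate |
| This paper | random, large $N$ | Airy edge beams | two explicit terms, under Theorem 2(iii) |

Several ingredients have precedents. Clustering sensors at the ends of an aperture is known to optimize the deterministic CRB over array *geometries* [7]. Here the array is filled, and the concentration is produced by the beamformer. Airy profiles and constants appear in quantum phase estimation under a mean photon-number constraint [8], [9], through the same one-dimensional variational problem. The optimality condition for the limiting design is an instance of Kiefer's equivalence theorem [10].

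The contributions, all for a fixed smooth posterior, are as follows.

- For arbitrary channels, probing from $n$ antennas at each end is within a factor $(1+O(n^{-2}+n/N))/(1-\eta)$ of optimal (Theorem 1).
- Under nondegeneracy, channel incoherence, and $\eta=o(N^{-2/3})$, the exact $N^{-2/3}$ correction and the limiting beams are identified (Theorem 2).
- For Rician users and $\eta\to0$, the sharp loss of steering subspaces with $r$ derivatives is expressed through a Legendre zero (Theorem 3).
- In the same regime and under nondegeneracy, the dimension threshold of the fixed Fisher ordering is determined (Theorem 4).

*Notation.* The spatial frequency $u=\sin\theta$ lies on the circle $\mathbb T=\mathbb R/2\mathbb Z$. Antennas are indexed from $0$ to $N-1$, and vectors are extended by zero. The norm $\|\cdot\|$ is Euclidean or spectral. Positive constants $c,C$ may change between occurrences and do not depend on $N$, the channels, or the sensing noise level. Limits are taken as $N\to\infty$.

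Section II gives the model. Section III derives the large-array optimum, and Section IV treats fixed subspaces. Sections V–VII contain an example, the scope, and the conclusion. The longer proofs are in the supplementary material.

## II. Model and Problem Formulation

### A. Bayesian Covariance Design

The model of [1] is used with $N_t=N_r=N$. The numbers $K$ of users and $M$ of targets, and the power budget $P$, are fixed. Let $[\mathbf a(u)]_n=N^{-1/2}e^{\mathrm j\pi nu}$ and $u_m=\sin\theta_m$, with $|\theta_m|<\pi/2$. The echo channel is $\sum_m\beta_m\mathbf a(u_m)\mathbf a(u_m)^H$.

Let $\mathbf D_i$ be its derivative with respect to the $i$th entry of $(\boldsymbol\theta,\Re\boldsymbol\beta,\Im\boldsymbol\beta)$. The Bayesian information matrix and the angle BCRB are

$$
\begin{gathered}
\mathbf J_{\rm B}(\mathbf Q)=\mathbf J_{\rm prior}+\mathcal J(\mathbf Q),\qquad
[\mathcal J(\mathbf Q)]_{ii'}=\alpha_s\Re\,\mathbb E\operatorname{tr}(\mathbf D_i^H\mathbf D_{i'}\mathbf Q),\\
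\Psi_{\rm B}(\mathbf Q)=\sum_{m=1}^M[\mathbf J_{\rm B}(\mathbf Q)^{-1}]_{mm}.
\end{gathered}\tag{1}
$$

The expectation is the exact posterior expectation. The design problem minimizes $\Psi_{\rm B}(\mathbf Q)$ over $\mathbf Q=\sum_k\mathbf Q_k+\mathbf Q_s$ with positive-semidefinite (PSD) blocks. The power and signal-to-interference-plus-noise ratio (SINR) constraints are

$$
\operatorname{tr}\mathbf Q\le P,\qquad
\mathbf h_k^H\mathbf Q_k\mathbf h_k\ge\gamma_k\big(\mathbf h_k^H(\mathbf Q-\mathbf Q_k)\mathbf h_k+\sigma_k^2\big).\tag{2}
$$

Let $\mathcal H$ be the channel span and $\mathbf P_H$ its orthogonal projector. The least power meeting the SINR constraints is written as $\eta P$. It is assumed throughout that $\eta<1$.

The posterior enters through the density $p_m$ of $u_m$ and the functions

$$
\begin{aligned}
w_m(u)&=\tfrac{2\pi^2}{3}(1-u^2)\,p_m(u)\,\mathbb E[|\beta_m|^2\mid u_m=u],\\
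\chi_m(u)&=\sqrt{1-u^2}\,p_m(u)\,\mathbb E[\beta_m^*\mid u_m=u].
\end{aligned}\tag{3}
$$

**Assumption 1 (Fixed smooth posterior).** The posterior does not depend on $N$, and $\mathbf J_{\rm prior}\succ0$ is finite. Each $u_m$ and each pair $(u_m,u_{m'})$, $m\ne m'$, has a bounded density. The moment $\mathbb E[\|\boldsymbol\beta\|^2\mid\boldsymbol\theta]$ is bounded, $0\not\equiv w_m\in C^2(\mathbb T)$, and $\chi_m\in C(\mathbb T)$. The factor $\alpha_s$ may depend on $N$ but is bounded away from zero.

Assumption 1 is in force throughout. It allows dependent angles, overlapping marginals, and gains with nonzero means. It covers both unit-norm steering vectors and the unit-modulus normalization $\alpha_s\propto N^2$.

### B. The Limiting Design Problem

For a closed set $\mathcal A\subseteq\mathbb T$, define

$$
\Phi(\mathcal A)=\min_{\mu}\sum_{m=1}^M\Big(\int w_m\,d\mu\Big)^{-1},\qquad \Phi=\Phi(\mathbb T),\tag{4}
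$$

where $\mu$ ranges over probability measures on $\mathcal A$. Let $\mu$ be optimal for $\mathbb T$. The numbers $\iota_m=\int w_m\,d\mu$ are unique by strict convexity. Differentiation toward a point mass gives

$$
g(u):=\frac1\Phi\sum_m\frac{w_m(u)}{\iota_m^2}\le1,\qquad\int g\,d\mu=1.\tag{5}
$$

Thus $\mu$ is supported on $\{g=1\}$. On this set, $(w_1,\dots,w_M)$ lies in a hyperplane. By Carathéodory's theorem, one may take $\mu=\sum_{\ell=1}^L\mu_\ell\delta_{\nu_\ell}$ with $L\le M$ and $\mu_\ell>0$.

**Assumption 2 (Nondegeneracy).** The optimal $\mu$ is unique, $\{g=1\}=\{\nu_1,\dots,\nu_L\}$, and $g''(\nu_\ell)<0$ for every $\ell$.

For example, suppose that the $w_m$ have disjoint supports and each has a unique, nondegenerate global maximum. Then Assumption 2 holds, the $\nu_m$ are the maximizers, and

$$
\mu_m\propto\|w_m\|_\infty^{-1/2},\qquad
\Phi=\Big(\sum_m\|w_m\|_\infty^{-1/2}\Big)^2,\qquad
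g=\sum_m\frac{w_m}{\|w_m\|_\infty}.
$$

All results are stated for the normalized cost

$$
\mathcal C(\mathbf Q)=\alpha_sNP\,\Psi_{\rm B}(\mathbf Q)/\Phi.\tag{6}
$$

For a subspace $\mathcal S\supseteq\mathcal H$, $\mathcal C(\mathcal S)$ is the minimum over feasible designs supported on $\mathcal S$. The full-space optimum is $\mathcal C^\star=\mathcal C(\mathbb C^N)$.

Some results use the channel model simulated in [1].

**Assumption 3 (Rician users).** Each $\mathbf h_k$ is a nonzero multiple of $\varrho\,\mathbf a(\phi_k)+\mathbf s_k$. The number $\varrho\ge0$ and the distinct $\phi_k\in\mathbb T$ are fixed. The $\mathbf s_k\sim\mathcal{CN}(\mathbf 0,\mathbf I/N)$ are independent.

Statements under Assumption 3 hold almost surely. If $\|\mathbf h_k\|^2$ is of order $N$ and $\gamma_k,\sigma_k^2$ are fixed, zero forcing gives $\eta=O(1/N)$.

## III. Large-Array Subspace Structure

### A. Toeplitz Form of the Information Map

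Write $\hat v(u)=\sum_nv_ne^{-\mathrm j\pi nu}$, and define the Toeplitz matrix $\mathbf T(w)$ by $\mathbf y^H\mathbf T(w)\mathbf v=\frac12\int_{\mathbb T}w\,\hat y^*\hat v\,du$. Let $\mathbf X=\operatorname{diag}(x_n)$ with $x_n=(2n+1-N)/N$. Set $\varsigma=(1-N^{-2})/3$ and

$$
\mathbf F(w)=\tfrac34\big(\varsigma\,\mathbf T(w)+\mathbf X\mathbf T(w)\mathbf X\big).\tag{7}
$$

This map preserves order, so $\mathbf 0\preceq\mathbf F(g)\preceq\frac14(\mathbf I+3\mathbf X^2)\preceq\mathbf I$.

For Lipschitz $w$, integration by parts gives $[\mathbf X,\mathbf T(w)]=\frac{2\mathrm j}{\pi N}\mathbf T(w')$. Since $\mathbf{XTX}-\mathbf T=[\mathbf X,\mathbf T]\mathbf X-\mathbf T(\mathbf I-\mathbf X^2)$, every matrix $\mathbf V$ satisfies

$$
\|(\mathbf X\mathbf T(w)\mathbf X-\mathbf T(w))\mathbf V\|_F
\le\|w\|_\infty\|(\mathbf I-\mathbf X^2)\mathbf V\|_F+N^{-1}\|w'\|_\infty\|\mathbf V\|_F.\tag{8}
$$

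The *beampattern* of $\mathbf V$, or of $\mathbf V\mathbf V^H$, is the measure $\frac12\|\hat{\mathbf V}(u)\|^2du$. A sequence $\mathbf V$ of bounded Frobenius norm *concentrates at* $\nu$ if the mass outside each neighborhood of $\nu$ tends to zero. For continuous $w$, this implies

$$
\|\mathbf T(w)\mathbf V-w(\nu)\mathbf V\|_F^2\le\tfrac12\int|w-w(\nu)|^2\|\hat{\mathbf V}\|^2du\to0.\tag{9}
$$

By Parseval's identity, bounded vectors concentrate at $\nu$ if $\sum_{n\in\mathbb Z}|v_n-e^{\mathrm j\pi\nu}v_{n-1}|^2\to0$.

For $\mathbf R\succeq0$ with $\operatorname{tr}\mathbf R\le1$, define

$$
I_m(\mathbf R)=\operatorname{tr}(\mathbf F(w_m)\mathbf R),\qquad
b(\mathbf R)=\max_m|\operatorname{tr}(\mathbf X\mathbf T(\chi_m)\mathbf R)|.
$$

Let $\boldsymbol\Sigma=\operatorname{blkdiag}(N^{-1/2}\mathbf I_M,N^{1/2}\mathbf I_{2M})$ and $\tilde{\mathbf J}(\mathbf R)=\alpha_s^{-1}\boldsymbol\Sigma\mathcal J(\mathbf R)\boldsymbol\Sigma$.

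**Lemma 1 (Target decoupling).** In $\tilde{\mathbf J}(\mathbf R)$, target $m$ has angle entry $I_m(\mathbf R)$ and gain block $2\operatorname{tr}(\mathbf T(p_m)\mathbf R)\mathbf I_2$. Its angle–gain block has norm at most $\pi b(\mathbf R)$. Entries linking different targets are $O(\log N/N)$, uniformly in $\mathbf R$.

*Proof.* By linearity, take $\mathbf R=\mathbf v\mathbf v^H$. With $\mathbf a=\mathbf a(u_m)$, the scaled derivatives applied to $\mathbf v$ are

$$
\tfrac{\mathrm j\pi}{2}\beta_m\cos\theta_m\big(\hat v(u_m)\mathbf X\mathbf a-\widehat{Xv}(u_m)\mathbf a\big),\qquad \hat v(u_m)\mathbf a,\qquad\mathrm j\hat v(u_m)\mathbf a.
$$

The same-target entries follow from $\mathbf a^H\mathbf X\mathbf a=0$ and $\|\mathbf X\mathbf a\|^2=\varsigma$.

For fixed $i$, summation by parts gives $|\mathbf a(u)^H\mathbf X^i\mathbf a(u')|\le Ck_N(u-u')$, where $k_N(t)=\min\{1,(N|t|)^{-1}\}$ and $|t|$ is the distance to zero on $\mathbb T$. Put $G=|\hat v|+|\widehat{Xv}|$. By Assumption 1 and Young's inequality, a cross-target entry is at most

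$$
C\iint G(u)G(u')k_N(u-u')\,du\,du'\le C\|k_N\|_{L^1}\|\mathbf v\|^2=O(\log N/N).\qquad\blacksquare
$$

**Lemma 2 (Two-sided cost bounds).** Let $\mathbf R\succeq0$ and $\operatorname{tr}\mathbf R\le1$.

(i) The cost satisfies

$$
\mathcal C(P\mathbf R)\ge\frac1\Phi\sum_m\frac1{I_m(\mathbf R)+C/N}\ge\frac1{\operatorname{tr}(\mathbf F(g)\mathbf R)+C/N}.\tag{10}
$$

(ii) Suppose that $\mathcal S\supseteq\mathcal H$, $\operatorname{range}\mathbf R\subseteq\mathcal S\cap\mathcal H^\perp$, and all $I_m(\mathbf R)\ge c$. If $b(\mathbf R)$ and $1/N$ are sufficiently small, then

$$
(1-\eta)\,\mathcal C(\mathcal S)\le\frac1\Phi\sum_m\frac1{I_m(\mathbf R)}+C\Big(b(\mathbf R)^2+\frac{\log N}N\Big).\tag{11}
$$

*Proof.* For (i), use $[\mathbf J^{-1}]_{mm}\ge1/J_{mm}$. Then apply the Cauchy–Schwarz inequality $\Phi^2\le(\sum_m1/y_m)(\sum_my_m/\iota_m^2)$.

For (ii), take a minimum-power communication design, which may be supported on $\mathcal H$. Add $(1-\eta)P\mathbf R$ to its probing block. The design is feasible, and its information matrix dominates $(1-\eta)P\mathcal J(\mathbf R)$. It therefore suffices to bound $\Phi^{-1}\sum_{m\le M}[\tilde{\mathbf J}(\mathbf R)^{-1}]_{mm}$.

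Let $t_m=\operatorname{tr}(\mathbf T(w_m)\mathbf R)$. The identity $\mathbf{XTX}=[\mathbf X,\mathbf T]\mathbf X+\mathbf T\mathbf X^2$ and Cauchy–Schwarz give $I_m\le C\sqrt{t_m}+C/N$. Since $w_m\le Cp_m$, the gain blocks are bounded below. Each $3\times3$ target block is thus uniformly positive definite, and its inverse has angle entry $1/I_m+O(b^2)$. The remaining entries change the inverse by $O(\log N/N)$. ∎

### B. Probing from the Array Ends

The bound $\mathbf F(g)\preceq\frac14(\mathbf I+3\mathbf X^2)$ rewards power near $x=\pm1$. For a real unit taper $\mathbf f\in\mathbb R^N$ and a direction $\nu$, define the *edge pair*

$$
z_n^-=f_ne^{\mathrm j\pi n\nu},\qquad z_n^+=f_{N-1-n}e^{\mathrm j\pi n\nu}.\tag{12}
$$

Using both ends equally cancels the coupling to the unknown gains. Write $(\nabla f)_n=f_n-f_{n-1}$ for $n\in\mathbb Z$.

**Lemma 3 (Edge pairs).** Let $\rho=\|(\mathbf I+\mathbf X)\mathbf f\|$. Then

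$$
\mathbf z^{\pm H}\mathbf F(w_m)\mathbf z^\pm=w_m(\nu)+O(\|\nabla f\|^2+\rho),\qquad
\sum_\pm\mathbf z^{\pm H}\mathbf X\mathbf T(\chi_m)\mathbf z^\pm=O(\rho).
$$

*Proof.* Both beams satisfy $|\hat z^\pm(\nu+t)|=|\hat f(t)|$, which is even in $t$. For $|t|\le1$, one has $4t^2\le|1-e^{\mathrm j\pi t}|^2$. Taylor's theorem therefore gives

$$
|\mathbf z^{\pm H}\mathbf T(w_m)\mathbf z^\pm-w_m(\nu)|\le\tfrac18\|w_m''\|_\infty\|\nabla f\|^2.
$$

Also, $\|\mathbf X\mathbf z^\pm\mp\mathbf z^\pm\|=\rho\ge1/N$. Replacing $\mathbf X\mathbf z^\pm$ by $\pm\mathbf z^\pm$ proves both claims. ∎

Let $\mathcal E_n$ be spanned by $\mathcal H$ and the first and last $n$ coordinate vectors. Its definition does not involve the posterior.

**Theorem 1 (Edge antennas suffice).** There is $n_0$ such that, for arbitrary channels and $n_0\le n\le N/n_0$,

$$
1-\frac CN\le\mathcal C^\star\le\mathcal C(\mathcal E_n)\le\frac{1+C(n^{-2}+n/N)}{1-\eta}.\tag{13}
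$$

The upper bound also holds on a subspace of $\mathcal E_n$ of dimension at most $K+2M$.

*Proof.* The lower bound follows from (10). For the upper bound, consider the real span of the tapers $\sin\frac{\pi i(k+1)}{n+1}$, $0\le k<n$, for $i=1,\dots,4K+1$. These are eigenvectors of the Dirichlet second-difference matrix. Every unit vector in their span has $\|\nabla f\|\le\pi(4K+1)/n$ and $\rho\le2n/N$.

For each $\nu_\ell$, the conditions $\mathbf z^\pm\perp\mathcal H$ are at most $4K$ real linear equations. A unit taper in the span therefore satisfies them. With the resulting pairs, set

$$
\mathbf R=\sum_\ell\frac{\mu_\ell}2\sum_\pm\mathbf z_\ell^\pm\mathbf z_\ell^{\pm H}.\tag{14}
$$

Lemma 3 gives $I_m(\mathbf R)=\iota_m+O(n^{-2}+n/N)$ and $b(\mathbf R)=O(n/N)$. Apply (11). The logarithmic term is absorbed because $n^{-2}+n/N\ge N^{-2/3}$. ∎

When $\eta\to0$, any fixed accuracy is thus reached with a number of probing antennas independent of $N$.

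### C. The Airy Law

The two errors in (13) balance when $n$ is of order $N^{1/3}$. The optimum can be identified on this scale.

Let $-\zeta_1>-\zeta_2>\cdots$ be the zeros of the Airy function, so that $\zeta_1=2.3381\ldots$. Under Assumption 2, define

$$
\lambda_\ell=\Big(\frac{-g''(\nu_\ell)}{6\pi^2}\Big)^{1/3},\qquad
\Gamma=3\zeta_1\sum_\ell\mu_\ell\lambda_\ell,\qquad
f_{\ell,n}\propto\operatorname{Ai}\Big(\frac{n+1}{\lambda_\ell N^{1/3}}-\zeta_1\Big).\tag{15}
$$

The *Airy beams* $\mathbf z_\ell^\pm$ are the edge pairs with unit tapers $\mathbf f_\ell$ and directions $\nu_\ell$. Let $\mathcal Z$ be their span and $\boldsymbol\Pi$ its orthogonal projector.

**Theorem 2 (Optimal value and optimal beams).** Suppose that Assumption 2 holds.

(i) For arbitrary channels, $\mathcal C^\star\ge1+\Gamma N^{-2/3}-o(N^{-2/3})$.

(ii) If $\|\mathbf P_H\mathbf z_\ell^\pm\|=o(N^{-1/3})$ for all Airy beams, then

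$$
(1-\eta)\,\mathcal C(\mathcal H+\mathcal Z)\le1+\Gamma N^{-2/3}+o(N^{-2/3}).
$$

This incoherence condition holds under Assumption 3 if no $\phi_k$ equals a $\nu_\ell$.

(iii) If the incoherence condition holds and $\eta=o(N^{-2/3})$, then every sequence of optimal covariances satisfies

$$
\Psi_{\rm B}(\mathbf Q^\star)=\frac{\Phi}{\alpha_sNP}\Big(1+\Gamma N^{-2/3}+o(N^{-2/3})\Big),\qquad
\frac{\operatorname{tr}(\boldsymbol\Pi\mathbf Q^\star)}P\to1.\tag{16}
$$

*Proof.* See Section S1. ∎

The Airy beams have angular width of order $N^{-1/3}$. This is much wider than a conventional beam and much narrower than the posterior. Most target realizations are consequently poorly illuminated.

To quantify this, consider the observation information about $\theta_m$ at the realized target state, that is, the diagonal entry in (1) before averaging. Let $r_m$ be its value under $\mathbf Q$ divided by its value under the isotropic covariance $(P/N)\mathbf I$.

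**Corollary 1 (Information at the realized angle).** Under Assumption 2, suppose that $\mathbf Q$ is feasible and $\mathcal C(\mathbf Q)\le1+\Delta$, with $\Delta\ge0$. Then, for every $t>0$,

$$
\Pr\{r_m>t\}\le C\big((\Delta+N^{-1})/t\big)^{1/3}.
$$

In particular, if $\eta=O(N^{-2/3})$, optimal designs have $r_m=O(N^{-2/3})$ in posterior probability.

*Proof.* Write $\mathbf Q/P=\mathbf R=\mathbf V\mathbf V^H$. The proof of Lemma 1 gives $r_m=r(u_m)$, where $r=(\varsigma\|\hat{\mathbf V}\|^2+\|\widehat{\mathbf{XV}}\|^2)/(2\varsigma)$. By (10),

$$
\tfrac{3\varsigma}4\int(1-g)\,r\,du=\operatorname{tr}(\mathbf F(1-g)\mathbf R)\le1-\operatorname{tr}(\mathbf F(g)\mathbf R)\le\Delta+C/N.
$$

The $s$-neighborhood of $\{\nu_\ell\}$ has probability at most $Cs$, and $1-g\ge cs^2$ outside it. Markov's inequality gives $\Pr\{r_m>t\}\le Cs+C(\Delta+N^{-1})/(ts^2)$. Optimize over $s$. The last claim follows from Theorem 1 with $n=\lceil N^{1/3}\rceil$. ∎

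## IV. Losses of Fixed Subspaces

### A. Steering Vectors and Their Derivatives

Fix a finite set $\mathcal A\subset\mathbb T$ and an integer $r\ge0$. Let $\mathcal N_r$ be spanned by $\mathcal H$, the vectors $\mathbf a(u)$ for $u\in\mathcal A$, and their first $r$ derivatives in $u$. The nominal structure tested in [1] has $r=1$, with $\mathcal A$ given by the posterior mean angles.

Let $\rho_r$ be the largest zero of the Legendre polynomial $P_{r+2}$, and set

$$
\Lambda_r=\frac4{1+3\rho_r^2},\qquad\text{so that}\quad\Lambda_0=2,\quad\Lambda_1=\frac{10}7,\quad\Lambda_2\approx1.240.
$$

**Theorem 3 (Legendre loss).** Under Assumption 3, $\liminf\mathcal C(\mathcal N_r)\ge\Lambda_r$. If $\mathcal A$ contains no $\phi_k$, then

$$
\limsup\,(1-\eta)\,\mathcal C(\mathcal N_r)\le\Lambda_r\,\Phi(\mathcal A)/\Phi.
$$

If, in addition, $\eta\to0$ and $\mathcal A$ contains the support of an optimal $\mu$, then $\mathcal C(\mathcal N_r)/\mathcal C^\star\to\Lambda_r$.

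*Proof.* See Section S2-B. ∎

For $\eta\to0$, the limiting relative gap is at least $1-1/\Lambda_r=\frac34(1-\rho_r^2)$. It equals 30% at $r=1$ and still exceeds 1% at $r=18$.

### B. Fixed Fisher Ordering

The sensitivity matrix of [1] is $\mathbf T_{\rm F}=-\nabla\Psi_{\rm B}(P\mathbf I/N)$. Let $\mathcal F_q$ be spanned by $\mathcal H$ and $q$ leading eigenvectors of the compression of $\mathbf T_{\rm F}$ to $\mathcal H^\perp$. Define

$$
\begin{gathered}
g_0=\sum_m\frac{w_m}{(\int w_m\,du)^2},\qquad\tau^\star=\min_\ell g_0(\nu_\ell),\qquad\kappa^\star=\kappa(\tau^\star),\\
\kappa(\tau)=\tfrac14\operatorname{area}\big\{(x,u)\in[-1,1]^2:(1+3x^2)\,g_0(u)>4\tau\big\}.
\end{gathered}
$$

**Theorem 4 (Dimension threshold).** Suppose that Assumptions 2 and 3 hold and $q/N\to\bar\kappa$.

(i) If $\bar\kappa>\kappa^\star$, then $\limsup\,(1-\eta)\,\mathcal C(\mathcal F_q)\le1$.

(ii) If $\bar\kappa<\kappa^\star$, then $\liminf\mathcal C(\mathcal F_q)>1$, even with the SINR constraints removed.

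Hence, for $\eta\to0$, the ratio $\mathcal C(\mathcal F_q)/\mathcal C^\star$ tends to one above the threshold and stays bounded away from one below it.

*Proof.* See Section S2-C. ∎

The threshold is positive exactly when some $\nu_\ell$ fails to maximize $g_0$. In the disjoint-support example, this happens unless the numbers $\|w_m\|_\infty/(\int w_m\,du)^2$ are all equal. Asymptotic optimality then requires a number of Fisher directions linear in $N$, although $K+2M$ suitably chosen directions suffice by Theorem 1.

## V. Numerical Illustration

The formulas are evaluated for the separated scene of [1]. No new simulations are reported. The two Gaussian posteriors have means $\pm35^\circ$ and standard deviation $\sigma=6^\circ$. Their far tails are smoothly truncated to give disjoint supports away from endfire.

The maximizers of $w_m$ correspond to $\theta^\star\approx\pm34.57^\circ$, where

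$$
-g''=(\sigma^{-2}+\sec^2\theta^\star)/\cos^2\theta^\star\approx137.
$$

Hence $\lambda_\ell\approx1.32$ and $\Gamma\approx9.27$. At $N=1024$, each Airy beam places about 99% of its energy on 47 antennas.

The normalization of [1] gives $\eta\approx0.0063$, and the posterior means give $\Phi(\mathcal A)/\Phi\approx1.003$. By Theorems 1 and 3, the excess BCRB of the nominal structure eventually lies between 41% and 45%.

The medians reported in [1] for its sampled problems are 7.9%, 16.0%, 23.5%, and 29.1% at $N=64,128,256,512$. As a rough check, dividing $1.003\Lambda_1$ by $1+\Gamma N^{-2/3}$ gives an excess of 25% at $N=512$. This last figure ignores all remainder terms and is not a bound.

## VI. Discussion and Scope

The results concern exact posterior expectations, equal transmit and receive arrays, and a posterior spanning many beamwidths. They do not cover a fixed finite posterior sample or a posterior that narrows with $N$. For fixed $\eta>0$, a factor $1/(1-\eta)$ remains between the upper and lower bounds. The exact limit in that regime is not determined here.

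Theorem 2 describes the minimizer of the BCRB, which need not minimize the mean-squared error. A Jensen gap between the BCRB and the averaged CRB is known [4]. Corollary 1 shows how strongly the optimizer exploits the averaging. Under its conditions, the optimal design gives less information than isotropic transmission with posterior probability tending to one. A small optimization gap on a large array should therefore be accompanied by a check of angular coverage.

## VII. Conclusion

For a fixed smooth posterior, large-array BCRB design separates into an optimal-design problem over directions and an edge problem over antennas. Under nondegeneracy, channel incoherence, and $\eta=o(N^{-2/3})$, optimal covariances concentrate on at most $2M$ Airy beams. For Rician users with vanishing communication power fraction, the same analysis gives the sharp factor $10/7$ for steering-plus-derivative subspaces. Under nondegeneracy, it also gives the dimension threshold of the fixed Fisher ordering.

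---

# Supplementary Material

## S1. The Airy Law

Assumption 2 is in force in this section. Put $\epsilon=N^{-1/3}$ and $d=1-g$. By (7),

$$
\mathbf W:=\mathbf I-\mathbf F(g)=\tfrac34(\mathbf I-\mathbf X^2)+\mathbf F(d)+\tfrac1{4N^2}\mathbf I,\tag{S1}
$$

and each summand is PSD.

On $H_0^1(0,\infty)$, consider the form

$$
\mathfrak q_\ell(\varphi)=3\int_0^\infty\big(\lambda_\ell^3|\varphi'|^2+t|\varphi|^2\big)\,dt.
$$

The associated Dirichlet Airy operator has discrete spectrum. Its eigenvalues $3\lambda_\ell\zeta_i$ are simple, with eigenfunctions $\operatorname{Ai}(t/\lambda_\ell-\zeta_i)$. Let $\psi_\ell$ be the normalized first eigenfunction. Set $e_\ell=3\zeta_1\lambda_\ell$ and $\delta=3(\zeta_2-\zeta_1)\min_\ell\lambda_\ell$. Then

$$
\mathfrak q_\ell(\varphi)\ge e_\ell\|\varphi\|^2+\delta\big(\|\varphi\|^2-|\langle\psi_\ell,\varphi\rangle|^2\big).\tag{S2}
$$

### A. First-Order Structure

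**Lemma S1.** Let $\mathbf R\succeq0$, $\operatorname{tr}\mathbf R\le1$, and $\limsup\mathcal C(P\mathbf R)\le1$ along a sequence of array sizes. Then $\operatorname{tr}\mathbf R\to1$, $\operatorname{tr}((\mathbf I-\mathbf X^2)\mathbf R)\to0$, and the beampattern converges weakly to $\mu$.

*Proof.* By (10), $\operatorname{tr}(\mathbf F(g)\mathbf R)\to1$. The first two claims follow from (S1). Equation (8) then gives $I_m(\mathbf R)=\operatorname{tr}(\mathbf T(w_m)\mathbf R)+o(1)$. By the first inequality in (10), every weak limit of the beampatterns is optimal in (4). Uniqueness identifies it with $\mu$. ∎

### B. An Operator Inequality

The following inequality controls covariances of every rank.

**Lemma S2.** Let $e$ be a smooth real function on $\mathbb T$ with $e(\nu_\ell)=e_\ell$. Then

$$
\epsilon^{-2}\mathbf W\succeq\mathbf T(e)+\delta(\mathbf I-\boldsymbol\Pi)-o(1)\mathbf I.
$$

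*Proof.* Otherwise, there are $c>0$ and unit vectors $\mathbf v$, along a subsequence, such that

$$
\epsilon^{-2}\mathbf v^H\mathbf W\mathbf v\le\mathbf v^H\mathbf T(e)\mathbf v+\delta\big(1-\|\boldsymbol\Pi\mathbf v\|^2\big)-c.\tag{S3}
$$

The left side is then bounded. In particular, $\|(\mathbf I-\mathbf X^2)\mathbf v\|\to0$.

*Step 1: Separating the ends.* Put $\mathbf v^\pm=\frac12(\mathbf I\pm\mathbf X)\mathbf v$, $y_n^-=v_n^-$, and $y_n^+=(v^+_{N-1-n})^*$. Since $|\hat y^\pm|=|\hat v^\pm|$,

$$
\sum_\pm\tfrac12\int w|\hat y^\pm|^2du=\tfrac12\mathbf v^H\big(\mathbf T(w)+\mathbf X\mathbf T(w)\mathbf X\big)\mathbf v.\tag{S4}
$$

Suppose that $\|w\|_\infty=O(1)$ and $\|w'\|_\infty=o(N)$. By (8), the quantity (S4) then differs by $o(1)$ from both $\mathbf v^H\mathbf T(w)\mathbf v$ and $\mathbf v^H\mathbf F(w)\mathbf v$. Taking $w=1$ gives $\sum_\pm\|\mathbf y^\pm\|^2\to1$.

For $w=d$, (S4) is at most $3\mathbf v^H\mathbf F(d)\mathbf v$. Hence

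$$
\int d\,|\hat y^\pm|^2du=O(\epsilon^2).\tag{S5}
$$

Finally, $(1-x_n^2)|v_n|^2=2(1+x_n)|v_n^-|^2+2(1-x_n)|v_n^+|^2$. Therefore

$$
\tfrac34\epsilon^{-2}\mathbf v^H(\mathbf I-\mathbf X^2)\mathbf v=3\sum_\pm\sum_n\epsilon\,(n+\tfrac12)\,|y_n^\pm|^2=O(1).\tag{S6}
$$

*Step 2: Compactness.* Fix disjoint arcs centered at the $\nu_\ell$. Define $G_\ell^\pm(\omega)=\sqrt\epsilon\,\hat y^\pm(\nu_\ell+\epsilon\omega/\pi)$ when $|\epsilon\omega/\pi|$ is less than the radius of the $\ell$th arc, and set it to zero otherwise.

Since $d\ge c\operatorname{dist}(\cdot,\{\nu_\ell\})^2$, (S5) bounds $\int\omega^2|G_\ell^\pm|^2d\omega$. It also shows that the beampattern mass outside the arcs tends to zero. By (S6),

$$
\tfrac12\int|\hat y^\pm(u+\epsilon s/\pi)-\hat y^\pm(u)|^2du=\sum_n|e^{-\mathrm js\epsilon n}-1|^2|y_n^\pm|^2\le C|s|.
$$

The Kolmogorov–Riesz theorem gives compactness of $G_\ell^\pm$ on bounded intervals, and the second-moment bound controls the tails. Along a further subsequence, $G_\ell^\pm\to\hat\varphi_\ell^\pm$ in $L^2(\mathbb R)$, with the convention $\hat\varphi(\omega)=\int\varphi(t)e^{-\mathrm j\omega t}dt$. Consequently,

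$$
\sum_{\ell,\pm}\|\varphi_\ell^\pm\|^2=1,\qquad\mathbf v^H\mathbf T(e)\mathbf v\to\sum_{\ell,\pm}e_\ell\|\varphi_\ell^\pm\|^2.\tag{S7}
$$

For each fixed $s$, strong convergence also gives

$$
\sum_ne^{-\mathrm js\epsilon n}|y_n^\pm|^2=\tfrac12\int\hat y^\pm(u+\epsilon s/\pi)\,\hat y^\pm(u)^*du\to\int e^{-\mathrm jst}\sum_\ell|\varphi_\ell^\pm(t)|^2dt.
$$

By Lévy's continuity theorem, the measures with masses $|y_n^\pm|^2$ at the points $\epsilon n$ converge weakly to $\sum_\ell|\varphi_\ell^\pm|^2dt$. Thus every $\varphi_\ell^\pm$ vanishes on $t<0$. Moreover, the lower limit of (S6) is at least $3\sum_{\ell,\pm}\int t|\varphi_\ell^\pm|^2dt$.

*Step 3: The angular term.* For fixed $B>0$, let $d_B=\min\{\epsilon^{-2}d,B\}$. This symbol is bounded and has Lipschitz constant $O(N^{2/3})$, so Step 1 applies to it. By (15),

$$
d_B(\nu_\ell+\epsilon\omega/\pi)\to\min\{3\lambda_\ell^3\omega^2,B\}.
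$$

Since $\epsilon^{-2}\mathbf F(d)\succeq\mathbf F(d_B)$,

$$
\liminf\epsilon^{-2}\mathbf v^H\mathbf F(d)\mathbf v\ge\sum_{\ell,\pm}\frac1{2\pi}\int\min\{3\lambda_\ell^3\omega^2,B\}\,|\hat\varphi_\ell^\pm|^2d\omega.
$$

Letting $B\to\infty$ shows that $\varphi_\ell^\pm\in H^1(\mathbb R)$. These functions vanish on the negative half-line, so they belong to $H_0^1(0,\infty)$. Combining this with Step 2 gives

$$
\liminf\epsilon^{-2}\mathbf v^H\mathbf W\mathbf v\ge\sum_{\ell,\pm}\mathfrak q_\ell(\varphi_\ell^\pm).\tag{S8}
$$

*Step 4: The projector.* The rescaled transform of $\mathbf z_\ell^-$ on its arc converges pointwise to $\hat\psi_\ell$, by Riemann sums. Its norm is at most that of the limit, so the convergence also holds in $L^2$. The conjugate reversal of $\mathbf z_\ell^+$ is a unit multiple of $\mathbf z_\ell^-$, and $\|\mathbf X\mathbf z_\ell^\pm\mp\mathbf z_\ell^\pm\|\to0$.

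It follows that the Airy beams are asymptotically orthonormal, and that

$$
|\mathbf z_\ell^{\pm H}\mathbf v|=|\mathbf z_\ell^{-H}\mathbf y^\pm|+o(1)\to|\langle\psi_\ell,\varphi_\ell^\pm\rangle|.
$$

Hence $\|\boldsymbol\Pi\mathbf v\|^2\to\sum_{\ell,\pm}|\langle\psi_\ell,\varphi_\ell^\pm\rangle|^2$. Together with (S2), (S7), and (S8), this contradicts (S3). ∎

### C. Proof of Theorem 2

*Part (i).* It suffices to consider subsequences on which $\mathcal C^\star\le1+(\Gamma+1)\epsilon^2$. Let $\mathbf R=\mathbf Q^\star/P$. Lemma S1 gives $\operatorname{tr}(\mathbf T(e)\mathbf R)\to\Gamma$. By (10), the inequality $1/x\ge2-x$, and Lemma S2,

$$
\mathcal C^\star\ge1+\operatorname{tr}(\mathbf W\mathbf R)-\frac CN\ge1+\epsilon^2\big[\Gamma+\delta\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf R)-o(1)\big].\tag{S9}
$$

*Part (ii).* Fix an Airy beam $\mathbf z=\mathbf z_\ell^\pm$ with taper $\mathbf f$. The function $\psi_\ell$ vanishes at zero and decays rapidly with all its derivatives. Hence

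$$
\|\nabla f\|^2=\epsilon^2\|\psi_\ell'\|^2+o(\epsilon^2),\qquad\|\nabla^2f\|^2=O(\epsilon^3),\qquad\|(\mathbf I+\mathbf X)\mathbf f\|=O(\epsilon^2).
$$

The function $\tilde d(t)=d(\nu_\ell+t)/|1-e^{\mathrm j\pi t}|^2$ extends continuously to $\mathbb T$, with $\tilde d(0)=3\lambda_\ell^3$. The sequence $\epsilon^{-1}\nabla f$ concentrates at zero. Thus

$$
\mathbf z^H\mathbf T(d)\mathbf z=\tfrac12\int\tilde d\,|\widehat{\nabla f}|^2dt=3\lambda_\ell^3\epsilon^2\|\psi_\ell'\|^2+o(\epsilon^2).
$$

Replacing $\mathbf z$ by $\mathbf X\mathbf z$ changes the square root of this quantity by $O(\epsilon^2)$. The same expansion therefore holds for $\mathbf z^H\mathbf F(d)\mathbf z$. Also,

$$
\tfrac34\mathbf z^H(\mathbf I-\mathbf X^2)\mathbf z\le\frac3N\sum_n(n+\tfrac12)f_n^2=3\epsilon^2\int t\psi_\ell^2\,dt+o(\epsilon^2).
$$

By (S1), $\mathbf z^H\mathbf W\mathbf z\le e_\ell\epsilon^2+o(\epsilon^2)$.

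Now form $\mathbf R$ by (14) from the projected beams $(\mathbf I-\mathbf P_H)\mathbf z_\ell^\pm$. Each beam changes by $o(\epsilon)$, and $\mathbf 0\preceq\mathbf W\preceq\mathbf I$. With Lemma 3, this gives

$$
\operatorname{tr}\mathbf R=1-o(\epsilon^2),\quad\operatorname{tr}(\mathbf W\mathbf R)\le\Gamma\epsilon^2+o(\epsilon^2),\quad I_m(\mathbf R)=\iota_m+o(\epsilon),\quad b(\mathbf R)=o(\epsilon).
$$

Expanding $1/I_m$ about $\iota_m$ yields

$$
\frac1\Phi\sum_m\frac1{I_m(\mathbf R)}=2-\operatorname{tr}(\mathbf F(g)\mathbf R)+o(\epsilon^2)\le1+\Gamma\epsilon^2+o(\epsilon^2).
$$

The bound follows from (11). The claim about Rician channels is verified in Section S2-A.

*Part (iii).* Parts (i) and (ii) give the value in (16). Equation (S9) then forces $\operatorname{tr}((\mathbf I-\boldsymbol\Pi)\mathbf Q^\star)\to0$, while Lemma S1 gives $\operatorname{tr}\mathbf Q^\star\to P$. ∎

## S2. Fixed Subspaces

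### A. Rician Channels

Gaussian tail bounds and the Borel–Cantelli lemma give the following almost surely. For each deterministic sequence of unit vectors $\mathbf z$, $|\mathbf s_k^H\mathbf z|=O(\sqrt{\log N/N})$. For each fixed $i$, $\mathbf s_k^H\mathbf X^{2i}\mathbf s_{k'}$ tends to $1/(2i+1)$ if $k=k'$, and to zero otherwise.

Also, $\mathbf a(u)^H\mathbf X^i\mathbf a(u')\to0$ for fixed $u\ne u'$. The Gram matrix of the vectors $\varrho\mathbf a(\phi_k)+\mathbf s_k$ therefore tends to $(1+\varrho^2)\mathbf I$, and

$$
\|\mathbf P_H\mathbf z\|\le C\max_k|\mathbf a(\phi_k)^H\mathbf z|+O\big(\sqrt{\log N/N}\big),\qquad\|\mathbf X^i\mathbf P_H\|^2\to\frac1{2i+1}.\tag{S10}
$$

For an Airy beam with $\nu_\ell\ne\phi_k$, summation by parts gives

$$
|\mathbf a(\phi_k)^H\mathbf z|\le CN^{-1/2}\sum_n|(\nabla f)_n|=O(N^{-1/2}).
$$

This proves the incoherence condition in Theorem 2.

### B. Proof of Theorem 3

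The classical quadrature argument for polynomial moment problems [11] is used. Gauss–Legendre quadrature with $r+2$ nodes has positive weights and is exact through degree $2r+3$. Every polynomial $y$ of degree at most $r$ therefore satisfies

$$
\int_{-1}^1x^2|y|^2dx\le\rho_r^2\int_{-1}^1|y|^2dx.\tag{S11}
$$

Equality holds for $y_\star=P_{r+2}/(x^2-\rho_r^2)$. Taking $y=1$ shows that $\rho_r^2\ge1/3$.

The space $\mathcal N_r$ lies in the span of the $\mathbf s_k$ and the vectors $\mathbf X^i\mathbf a(u)$, for $i\le r$ and $u\in\mathcal A\cup\{\phi_k\}$. The Gram matrices of this family with respect to $\mathbf I$ and $\mathbf X^2$ have block-diagonal limits, and the first limit is positive definite. Each direction contributes the two integrals in (S11), divided by two. Each $\mathbf s_k$ contributes the ratio $1/3$.

Hence $\|\mathbf X\mathbf v\|^2\le\rho_r^2+o(1)$ uniformly over unit $\mathbf v\in\mathcal N_r$. The lower bound follows from (10) and $\mathbf F(g)\preceq\frac14(\mathbf I+3\mathbf X^2)$.

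For the upper bound, assume $\Phi(\mathcal A)<\infty$. For $u\in\mathcal A$, let $\mathbf v_u$ be the normalization of $y_\star(\mathbf X)\mathbf a(u)$. Both $\mathbf v_u$ and $\mathbf X\mathbf v_u$ concentrate at $u$. Since $y_\star^2$ is even, $\mathbf v_u^H\mathbf X\mathbf v_u=0$. By (9),

$$
\mathbf v_u^H\mathbf F(w_m)\mathbf v_u\to w_m(u)/\Lambda_r,\qquad\mathbf v_u^H\mathbf X\mathbf T(\chi_m)\mathbf v_u\to0.
$$

By (S10), $\mathbf P_H\mathbf v_u\to\mathbf 0$. Combine the covariances of the beams $(\mathbf I-\mathbf P_H)\mathbf v_u\in\mathcal N_r$ with weights attaining $\Phi(\mathcal A)$, and apply (11). The final assertion follows because Theorem 1 gives $\mathcal C^\star\to1$ when $\eta\to0$. ∎

### C. Proof of Theorem 4

*Step 1: The sensitivity matrix.* Partition $\hat{\mathbf J}=\alpha_s^{-1}\boldsymbol\Sigma\mathbf J_{\rm B}(P\mathbf I/N)\boldsymbol\Sigma$ into angle and gain blocks. Since $\operatorname{tr}(\mathbf X\mathbf T(\chi_m))=0$, Lemma 1 gives

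$$
\hat{\mathbf J}_{\theta\theta}\to\tfrac P4\operatorname{diag}\Big(\int w_m\,du\Big),\qquad\hat{\mathbf J}_{\beta\theta}=o(1)+O(1/\alpha_s),\qquad\hat{\mathbf J}_{\beta\beta}\succeq c(1+N/\alpha_s)\mathbf I.
$$

Thus $\hat{\mathbf J}_{\beta\theta}$ is bounded and $\hat{\mathbf J}_{\beta\beta}^{-1}\hat{\mathbf J}_{\beta\theta}\to\mathbf 0$. Let $\mathbf Y$ consist of the first $M$ columns of $\hat{\mathbf J}^{-1}$. By block inversion, its angle block tends to $\frac4P\operatorname{diag}(1/\int w_m\,du)$ and its gain block tends to zero.

Differentiating (1) gives $\alpha_sN\,\mathbf v^H\mathbf T_{\rm F}\mathbf v=\operatorname{tr}(\mathbf Y^T\tilde{\mathbf J}(\mathbf v\mathbf v^H)\mathbf Y)$. The matrix $\tilde{\mathbf J}(\mathbf v\mathbf v^H)$ is bounded uniformly over unit $\mathbf v$. Hence, in spectral norm,

$$
\mathbf G:=\tfrac{\alpha_sNP^2}{16}(\mathbf I-\mathbf P_H)\mathbf T_{\rm F}(\mathbf I-\mathbf P_H)=(\mathbf I-\mathbf P_H)\mathbf F(g_0)(\mathbf I-\mathbf P_H)+o(1).\tag{S12}
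$$

*Step 2: Counting eigenvalues.* The following Szegő-type theorem is used [12]. For continuous real $w$, consider a Hermitian matrix given by a fixed polynomial in $\mathbf X$ and $\mathbf T(w)$. Its empirical eigenvalue distribution converges to the law of that polynomial in $x$ and $w(u)$, with $(x,u)$ uniform on $[-1,1]^2$. Hermitian perturbations of bounded rank or vanishing norm do not change the limit.

The function $\kappa$ is continuous on $\tau>0$, because each level set contains at most two values of $x$ for each $u$. The fraction of eigenvalues of $\mathbf G$ exceeding $\tau>0$ therefore tends to $\kappa(\tau)$. Note that $\tau^\star>0$, since $g(\nu_\ell)=1$.

*Step 3: Approximate eigenvectors.* Suppose that $\mathbf Z$ concentrates at $\nu$ and $\|(\mathbf I-\mathbf X^2)\mathbf Z\|_F\to0$. For each fixed $i$, $\mathbf Z=\mathbf X^{2i}\mathbf Z+o(1)$ in Frobenius norm. Applying (S10) and letting $i\to\infty$ gives $\|\mathbf P_H\mathbf Z\|_F\to0$. Equations (8), (9), and (S12) then yield

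$$
\|\mathbf G\mathbf Z-g_0(\nu)\mathbf Z\|_F\to0.\tag{S13}
$$

*Step 4: Above the threshold.* Choose $0<\tau<\tau^\star$ with $\kappa(\tau)<\bar\kappa$. For large $N$, $\mathcal F_q$ contains every eigenvector of $\mathbf G$ with eigenvalue above $\tau$.

Take the beams from the proof of Theorem 1 with $n=\lceil N^{1/3}\rceil$. They satisfy (S13) with $g_0(\nu_\ell)\ge\tau^\star>\tau$. Projection onto $\mathcal F_q\cap\mathcal H^\perp$ therefore changes each of them by $o(1)$. Equation (11) proves (i).

*Step 5: Below the threshold.* Choose $\tau>\tau^\star$ with $\kappa(\tau)>\bar\kappa$. For large $N$, all retained eigenvalues exceed $\tau$.

If (ii) fails, there is a subsequence of matrices $\mathbf V$, with columns in $\mathcal F_q$, such that $\mathbf R=\mathbf V\mathbf V^H$ satisfies the hypotheses of Lemma S1. Choose $\ell$ with $g_0(\nu_\ell)=\tau^\star$. Let $y$ be a real trigonometric polynomial equal to one at $\nu_\ell$ and zero at the other $\nu_{\ell'}$. Put $\mathbf Z=\mathbf T(y)\mathbf V$. Lemma S1 gives

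$$
\operatorname{tr}(\mathbf V^H\mathbf Z)\to\mu_\ell>0.\tag{S14}
$$

The hypotheses of Step 3 are now checked for $\mathbf Z$. Lemma S1 and the commutator formula give $\|(\mathbf I-\mathbf X^2)\mathbf Z\|_F\to0$.

Every row of $\mathbf V$ has norm at most $\frac12\int\|\hat{\mathbf V}\|\,du$. This integral tends to zero, by Cauchy–Schwarz on an arbitrarily small neighborhood of $\{\nu_1,\dots,\nu_L\}$ and on its complement. The matrix $\mathbf Z$ is obtained from the sequence with transform $y\hat{\mathbf V}$ by deleting a bounded number of nonzero rows. Each deleted row is a fixed finite combination of rows of $\mathbf V$. Hence $\hat{\mathbf Z}=y\hat{\mathbf V}+o(1)$ in $L^2$, and $\mathbf Z$ concentrates at $\nu_\ell$.

Step 3 gives $\|\mathbf P_H\mathbf Z\|_F\to0$ and $\|(\mathbf G-\tau^\star\mathbf I)\mathbf Z\|_F\to0$. Since the retained eigenvalues exceed $\tau>\tau^\star$, the projection of $\mathbf Z$ onto $\mathcal F_q$ tends to zero. Thus $\operatorname{tr}(\mathbf V^H\mathbf Z)\to0$, contradicting (S14). The SINR constraints were not used, which proves (ii). ∎
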